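# Second Moments and Worst-case Targets in Teaching Convex Polytopes via Halfspace Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of halfspace labels needed to teach a uniformly random region of an arrangement of $n$ hyperplanes in $\mathbb R^d$. Kumar, Singla, Yue and Chen proved that its mean is $\Theta(d')$ in $d'$-relaxed general position, while its maximum can be $n$. We show that, for every arrangement whose normals span $d'$ dimensions, its *root mean square* lies between $d'$ and $40d'$. This gives the optimal tail bound $O(d'^2/t^2)$ and determines the largest possible $p$-th moment, $\Theta(d'^2n^{p-2})$, for all $p\ge2$ and $d'\ge2$. All constants are absolute. We also determine exactly how many targets can require all $n$ labels when $n\ge 2d'+1$. The latter argument proves Roudneff's 1991 conjecture on complete cells in every dimension.

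## 1. Introduction

A set of $n$ hyperplanes cuts $\mathbb R^d$ into regions. A teacher identifies a target region by revealing its side of as few hyperplanes as possible. Teaching a perceptron, a $\phi$-separable dichotomy, or a distance-based ranking are all instances of this task.

Let $M_n$ be the number of labels needed for a uniformly random target. The main theorem of Kumar et al. (2020) states that $\mathbb E[M_n]=\Theta(d')$ in $d'$-relaxed general position, and that the worst case is $\Theta(n)$. The bound on the mean is known to hold without general position (see §2). However, it leaves open how common expensive targets are. For example, it would allow a fraction of order $d'/n$ of the targets to need every label.

We answer this question with the following results, where $\Phi_k(n)=\sum_{i=0}^k\binom ni$ and $\Phi_{-1}=0$.

- For every arrangement of rank $d'$, we prove $\mathbb E[M_n^2]\le(40d')^2$. For $d'\ge2$, no higher moment is bounded in terms of $d'$ alone (§4).
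- For $n\ge2d'+1\ge5$, at most $\Phi_{d'-2}(n)$ targets need all $n$ labels, and this is attained. The same method proves Roudneff's conjecture, and its $k$-neighborly extension in rank $\rho$ for $n\ge2(\rho-k)+1$ (§5).
- The second-moment bound carries over to $\phi$-separable dichotomies, Boolean threshold functions and rankings, with no general position assumption (§6).

| Quantity | From earlier work | This paper |
|---|---|---|
| $\mathbb E[M_n^2]$ | $O(d'n)$ | $\Theta(d'^2)$ |
| $\Pr[M_n\ge t]$ | $O(d'/t)$ | $O(d'^2/t^2)$, optimal |
| Largest $\mathbb E[M_n^p]$, $p\ge2$ | $O(d'n^{p-1})$ | $\Theta(d'^2n^{p-2})$ |
| Most targets needing $n$ labels | asymptotics for fixed $d'$ | $\Phi_{d'-2}(n)$ for $n\ge2d'+1$ |

*Table 1: Bounds for arbitrary arrangements of rank $d'\ge2$. The first three earlier bounds follow from the bound on the mean.*

## 2. Related Work

**Average-case complexity of teaching.** Fukuda et al. (1991) proved that the regions of any arrangement have $O(d)$ facets on average. Passing to the span of the normals gives $O(d')$. Doliwa et al. (2014) bounded the average teaching complexity of any shortest-path-closed class by twice its VC dimension. For Boolean threshold functions of $N$ variables, Anthony (2026) bounded the average by $2N$, and Xie (2026) showed that it is $2N-o(1)$.

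These are first-moment results, and VC dimension cannot control the second moment. The class consisting of the empty set and $n$ singletons is shortest-path-closed and has VC dimension one, but its second moment is $n$.

**Zones and sums of squares.** The planar zone theorem is due to Chazelle et al. (1985) and Edelsbrunner et al. (1986). Edelsbrunner, Seidel and Sharir (1993) proved it in all dimensions. It implies that the squared facet numbers of the regions sum to $O_d(n^d)$; see also Aronov et al. (1994). This bounds $\mathbb E[M_n^2]$ in general position for each fixed $d$. It does not do so for degenerate arrangements, which may have far fewer than $n^d$ regions.

We borrow from Edelsbrunner, Seidel and Sharir the idea of averaging a deletion–restriction inequality over the deleted hyperplane. The new ingredient is a potential on marked arrangements. It handles all degeneracies and gives a bound in terms of the actual number of regions, with optimal dependence on the rank.

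**Cells bounded by every hyperplane.** Roudneff (1991) conjectured that $n\ge2d+1\ge5$ pseudohyperplanes in projective $d$-space have at most $\Phi_{d-2}(n-1)$ *complete cells*, meaning cells with $n$ facets. Beyond $d=2$, this was known for $d=3$ (Ramírez Alfonsín, 1999), for $d=4$ (Hernández-Ortiz et al., 2023a), and for Lawrence oriented matroids (Montejano and Ramírez Alfonsín, 2015). Bárány et al. (1995) solved the Euclidean problem asymptotically. Hernández-Ortiz et al. (2023b) proposed a $k$-neighborly extension, which Hernández-Ortiz and Montejano (2025) proved asymptotically. The latter paper lists the original conjecture as open for $d\ge5$.

## 3. Teaching Convex Polytopes: The Model

**Regions and walls.** Let $\mathcal H$ be a set of $n\ge1$ distinct hyperplanes $\{z:\eta_i\cdot z=b_i\}$ in $\mathbb R^d$. Its *rank* $d'$ is the dimension of the span of the $\eta_i$. A *region* is a component of the complement of the hyperplanes, and it is determined by its sign vector in $\{\pm1\}^n$.

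A hyperplane $h$ is a *wall* of a region $r$ if it supports a facet of $r$. Equivalently, some point of $h$ lies strictly on $r$'s side of every other hyperplane. We call such a point a *witness*. A third equivalent condition is that reversing the sign of $h$ in the sign vector of $r$ gives another region.

**The teaching framework.** A teaching set for $r$ is a smallest set of labeled hyperplanes consistent with $r$ and with no other region. It consists exactly of the walls of $r$. Each wall is needed to exclude the region across it, and a polyhedron is determined by its facet inequalities. Thus $M_n$ is the number of walls of a uniformly random region.

Every region has at least $d'$ walls. Otherwise some direction would be parallel to all its walls but not to every hyperplane, and the region would contain a line crossing a hyperplane.

**Relaxed general position.** Following Kumar et al. (2020), $\mathcal H$ is in *$d'$-relaxed general position* if any $k\le d'$ hyperplanes meet in a flat of dimension $d-k$, and no $d'+1$ have a common point. For $n\ge d'$, such an arrangement has rank $d'$. We use this condition only in the lower bounds.

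## 4. Second Moment of the Teaching Complexity

We first give the counting results behind the main theorem. They concern *central* arrangements, that is, finite sets $\mathcal A$ of distinct hyperplanes through the origin. The affine case follows by homogenization.

### 4.1 Regions and Faces of Arbitrary Arrangements

Write $\rho$ for the rank of $\mathcal A$ and $R=R(\mathcal A)$ for its number of regions. For a subspace $X$, the *restriction* $\mathcal A^X$ is the set of distinct traces $h\cap X$ with $h\in\mathcal A$ and $X\not\subseteq h$. Put $R_X=R(\mathcal A^X)$. Each region of $\mathcal A^h$ splits one region of $\mathcal A\setminus h$, which gives the standard recurrence (Zaslavsky, 1975)

$$R(\mathcal A)=R(\mathcal A\setminus h)+R_h. \tag{1}$$

An *axis* is an intersection of two distinct members of $\mathcal A$. Its multiplicity $m_X$ is the number of members containing it. It is *simple* if $m_X=2$ and *multiple* otherwise. Define

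$$F=\sum_{h\in\mathcal A}R_h,\qquad W=\rho R-F,\qquad D=\sum_{\text{axes }X}(m_X-2)R_X,\qquad E_h=\sum_{\substack{X\subset h\\ \text{multiple axis}}}R_X .$$

There are $2F$ region–wall incidences. The first lemma shows that the deficit $W$ controls the multiple axes.

**Lemma 1 (Face deficit).** *For every central arrangement, $0\le D\le W\le F$. In particular, $\rho R/2\le F\le\rho R$. Moreover, for every $h\in\mathcal A$,*

$$W(\mathcal A\setminus h)+W(\mathcal A^h)+E_h\le W(\mathcal A). \tag{2}$$

Let $z_{ef}$ count the regions having both $e$ and $f$ as walls, and put $z_b=\sum_{e\ne b}z_{be}$. The next estimate loses a factor of order $\rho$, so we will use it only in bounded rank.

**Proposition 2 (Relative zone bound).** *For every $b\in\mathcal A$, we have $z_b\le4\rho^2R_b$.*

### 4.2 Counting Pairs of Walls

A *marked arrangement* is a pair $(\mathcal A,\Lambda)$ with $\Lambda\subseteq\mathcal A$. Its deletion at $h$ is $(\mathcal A\setminus h,\Lambda\setminus h)$. Its restriction is $(\mathcal A^h,\Lambda^h)$, where

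$$\Lambda^h=\{e\cap h:\ e\in\Lambda\setminus h,\ e\cap h\text{ is simple}\}.$$

Thus a hyperplane loses its mark when its trace coincides with another trace. With pairs always ordered, define

$$Z_\Lambda=\sum_{e\ne f\in\Lambda}z_{ef},\qquad F_\Lambda=\sum_{e\in\Lambda}R_e,\qquad Y_\Lambda=\sum_{\substack{e\ne f\in\Lambda\\ e\cap f\text{ simple}}}R_{e\cap f},$$

and the potential

$$G_\Lambda=Y_\Lambda+2W-8F_\Lambda+50R .$$

The terms $W$ and $R$ do not depend on the marks. We omit the subscript when $\Lambda=\mathcal A$. One prime denotes evaluation on the deletion at $h$, and two primes denote evaluation on the restriction.

**Lemma 3 (Removing an unmarked hyperplane).** *If $h\in\mathcal A\setminus\Lambda$, then $Z_\Lambda\le Z'+Z''$ and $G'+G''\le G_\Lambda$.*

Unmarked hyperplanes can therefore be removed at no cost. When all hyperplanes are marked, we unmark one and average over the choice. The term $-8F_\Lambda$ pays for this step once $\rho\ge50$, and Proposition 2 covers smaller ranks. This gives the following bound.

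**Proposition 4 (Pairs of walls).** *Every marked arrangement satisfies $Z_\Lambda\le1600\,G_\Lambda$. Consequently, in a central arrangement of rank $\rho\ge2$, the mean squared number of walls of a region is at most $1600(\rho-1)^2$.*

### 4.3 Bound for the Second Moment: $\Theta(d'^2)$

**Theorem 5 (Main theorem).**

*(a) For every arrangement of $n$ hyperplanes in $\mathbb R^d$ of rank $d'$,*

$$d'\le\mathbb E[M_n]\le\sqrt{\mathbb E[M_n^2]}\le40\,d'.$$

*Hence, for all $t>0$ and $p\ge2$,*

$$\Pr[M_n\ge t]\le\frac{1600\,d'^2}{t^2},\qquad \mathbb E[M_n^p]\le1600\,d'^2n^{p-2}.$$

*(b) Whenever $2\le d'\le\min(d,n)$, some arrangement in $d'$-relaxed general position satisfies*

$$\Pr[M_n=n]\ge\frac{d'^2}{4n^2},\qquad\text{and so}\qquad \mathbb E[M_n^p]\ge\tfrac14\,d'^2n^{p-2}.$$

Taking $n=t$ in (b) shows that the tail bound is optimal, up to its constant, for every integer $t\ge d'\ge2$. For $d'\ge2$, the largest possible $L^p$ norm of $M_n$ is $\Theta(d')$ when $1\le p\le2$, and $\Theta(d'^{2/p}n^{1-2/p})$ when $2\le p\le\infty$. The main theorem of Kumar et al. consists of the endpoints $p=1$ and $p=\infty$ in relaxed general position.

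## 5. The Number of Worst-case Targets

At $t=n$ the tail estimate has an exact counterpart, which follows from a statement about concept classes. The VC dimension of $C\subseteq\{\pm1\}^n$ is the largest size of a set of coordinates on which $C$ realizes every sign pattern. Let $I_k(C)$ be the set of points whose Hamming ball of radius $k$ is contained in $C$.

**Theorem 6 (Interior of a symmetric class).** *Let $C=-C\subseteq\{\pm1\}^n$ have VC dimension at most $\rho$. If $\rho\ge2k\ge2$ and $n\ge2(\rho-k)+1$, then*

$$|I_k(C)|\le2\,\Phi_{\rho-1-2k}(n-1).$$

A larger interior would support a nonzero function with no low Fourier levels. A polynomial of degree $k$ in the adjacency operator of the cube removes $k$ more levels while keeping the support inside $C$. We show that this contradicts the bound on the VC dimension.

The acyclic reorientations of a rank-$\rho$ oriented matroid form a class $C$ as in Theorem 6. Indeed, any $\rho+1$ elements contain a circuit, and no acyclic reorientation makes that circuit positive. The *$k$-neighborly* reorientations are precisely the elements of $I_k(C)$. For $k=1$, their antipodal pairs are the complete cells of the associated arrangement in projective $(\rho-1)$-space. This proves the following.

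**Corollary 7 (Roudneff's conjecture).** *An oriented matroid of rank $\rho\ge2k+1\ge3$ on $n\ge2(\rho-k)+1$ elements has at most $2\Phi_{\rho-1-2k}(n-1)$ $k$-neighborly reorientations. In particular, $n\ge2d+1\ge5$ pseudohyperplanes in projective $d$-space have at most $\Phi_{d-2}(n-1)$ complete cells.*

The alternating oriented matroid attains this bound throughout the stated range (Hernández-Ortiz et al., 2023b, Theorem 3.11). Two applications of Theorem 6 also settle the affine problem.

**Theorem 8 (Worst-case targets).** *Let $2\le d'\le d$ and $n\ge2d'+1$. Among arrangements of $n$ hyperplanes in $\mathbb R^d$ of rank $d'$, the maximum number of regions with teaching complexity $n$ is exactly $\Phi_{d'-2}(n)$. It is attained in $d'$-relaxed general position.*

## 6. Teaching $\phi$-separable Dichotomies and Rankings

A dichotomy of a finite set is *$\phi$-separable* if it has the form $x\mapsto\operatorname{sgn}(w\cdot\phi(x))$ with no zero values (Cover, 1965). These dichotomies correspond to the regions of the central arrangement $\{\phi(x)^\perp\}$. Likewise, the strict rankings of distinct points by distance from a reference point correspond to the regions of their perpendicular bisectors.

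In both cases several queries may define the same hyperplane, and a teaching set uses one query per wall. Proposition 4 and Theorem 5 therefore apply.

**Corollary 9.** *For a uniformly random target, the second moment of the teaching complexity is at most:*

1. *$1600(\rho-1)^2$ for $\phi$-separable dichotomies, if the vectors $\phi(x)$ are nonzero and span $\rho\ge2$ dimensions;*
2. *$1600N^2$ for Boolean threshold functions of $N\ge1$ variables;*
3. *$1600d^2$ for distance-based rankings of distinct points in $\mathbb R^d$, taught by pairwise comparisons.*

Item 2 is item 1 with $\phi(x)=(1,x)$.

## 7. Discussion and Conclusion

For every arrangement, the teaching complexity is of the order of the rank in root mean square, and two is the largest exponent for which such a statement holds. We have not optimized the constant $40$. Two questions remain open here. One is whether the factor $\rho^2$ in Proposition 2 can be replaced by $O(\rho)$. The other is the $k$-neighborly conjecture for $n\le2(\rho-k)$, a range outside Roudneff's original conjecture.

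## Appendix A. List of Appendices

- Appendix B proves Lemma 1.
- Appendix C proves Proposition 2.
- Appendix D proves Lemma 3 and Proposition 4.
- Appendix E proves Theorem 5.
- Appendix F proves Theorems 6 and 8.

## Appendix B. The Face Deficit: Proof of Lemma 1

We first record how a restriction changes under deletion. Let $X$ be an intersection of members of $\mathcal A$. Call $h$ *solitary on $X$* if $X\not\subseteq h$ and no other member has trace $X\cap h$ on $X$. Deleting $h$ removes this trace from $\mathcal A^X$ if $h$ is solitary, and otherwise leaves $\mathcal A^X$ unchanged. By (1),

$$R_X-R\big((\mathcal A\setminus h)^X\big)=\begin{cases}R_{X\cap h}&\text{if $h$ is solitary on $X$,}\\0&\text{otherwise.}\end{cases} \tag{3}$$

**The bound $W\le F$.** Every region has at least $\rho$ walls, so $2F\ge\rho R$.

**Inequality (2).** A hyperplane $h$ is solitary on $e\ne h$ exactly when $e\cap h$ is simple. Also, $F(\mathcal A^h)$ is the sum of $R_X$ over all axes $X\subset h$. Summing (3) over $e\ne h$ therefore gives

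$$F(\mathcal A)=R_h+F(\mathcal A\setminus h)+F(\mathcal A^h)-E_h .$$

The deletion has rank at most $\rho$ and the restriction has rank $\rho-1$. By (1),

$$\rho R\ge\operatorname{rank}(\mathcal A\setminus h)\,R(\mathcal A\setminus h)+(\rho-1)R_h+R_h .$$

Subtracting the first relation from the second proves (2).

**The bound $0\le D\le W$.** This inequality is suggested by differentiating the convolution identity of Kung (2004); we give a direct proof. Clearly $D\ge0$, and $D=W=0$ for the empty arrangement. By (2) and induction, it suffices to show

$$D(\mathcal A)-D(\mathcal A\setminus h)\le E_h+D(\mathcal A^h).$$

Only multiple axes contribute to the left side. For a multiple axis $X\subset h$, deletion lowers $m_X$ by one and preserves $R_X$. These axes contribute $E_h$ in total.

By (3), an axis $X\not\subset h$ contributes $(m_X-2)R_{X\cap h}$ if $h$ is solitary on $X$, and zero otherwise. In the solitary case, the members containing $X\cap h$ are $h$ and the $m_X$ members containing $X$. The latter have distinct traces on $h$, because any two of them intersect in $X\not\subset h$. Thus $X\cap h$ is an axis of $\mathcal A^h$ of multiplicity $m_X$. It determines $X$, as the intersection of the members other than $h$ that contain it. These contributions therefore sum to at most $D(\mathcal A^h)$. ∎

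## Appendix C. The Relative Zone Bound: Proof of Proposition 2

Set $\gamma(\rho)=8$ for $\rho\le3$ and $\gamma(\rho)=4(\rho-1)(\rho-2)$ for $\rho\ge3$. We prove

$$z_b\le\gamma(\rho)R_b .$$

In rank one, $z_b=0$. In rank two, $z_b=4$ and $R_b=2$. Since $\gamma(\rho)\le4\rho^2$ for $\rho\ge2$, the displayed bound implies the proposition.

### C.1 Rank Three

This case is a form of the planar zone theorem. Quotient by the common intersection, so that the ambient space is $\mathbb R^3$, and slice by a plane parallel to $b$ and different from it. The other hyperplanes become lines in $m\ge2$ parallel classes, and $R_b=2m$. By central symmetry, $z_b$ is twice the total number of edges of the planar regions with two-dimensional recession cone.

List the unit normals of the lines, with both signs, in angular order as $u_j$, $j\in\mathbb Z$, so that $u_{j+m}=-u_j$. Let $a_j$ be the largest number such that $u_j\cdot x=a_j$ is one of the lines. Then $a_j\ge-a_{j-m}$. A generic direction has positive inner product with exactly $m$ consecutive normals. Hence the regions in question are

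$$P_i=\{x:\ u_j\cdot x>a_j\text{ for all } i-m<j\le i\},\qquad 1\le i\le2m .$$

Call $(j,i)$ an *incidence* if $i-m<j\le i$ and constraint $j$ defines an edge of $P_i$. We claim that no two incidences $(j,i)$ and $(j',i')$ satisfy

$$j<j'\le i<i'<j+m. \tag{4}$$

Suppose they do, and take points $p$ and $p'$ in the relative interiors of the respective edges. Constraints $j$ and $j'$ occur in both regions, so

$$u_j\cdot(p'-p)>0,\qquad u_{j'}\cdot(p'-p)<0 .$$

Constraint $i'$ occurs in $P_{i'}$ and constraint $i'-m$ occurs in $P_i$, so

$$u_{i'}\cdot p'>a_{i'}\ge-a_{i'-m}>u_{i'}\cdot p .$$

But (4) makes $u_{j'}$ a positive combination of $u_j$ and $u_{i'}$, a contradiction.

Now consider the incidences with $1\le i\le m$. Represent those with $j\ge1$ by the integer intervals $[j,i]$, and those with $j\le0$ by $[i+1,j+m]$. Each of these two families consists of distinct nonempty subintervals of $[1,m]$. Within either family, two intervals that intersect without being nested would give (4).

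A family of nonempty subsets of an $m$-set, any two of which are nested or disjoint, has at most $2m-1$ members. So there are fewer than $4m$ incidences with $1\le i\le m$. Shifting indices gives the same bound for $m<i\le2m$. Therefore $z_b\le16m=8R_b$.

### C.2 Higher Rank

Let $\rho\ge4$ and use induction on $|\mathcal A|$. Fix $X\in\mathcal A^b$. Let $\mathcal K$ be the set of members other than $b$ that contain $X$. Put $\mathcal B=\mathcal A\setminus\mathcal K$ and choose $h\in\mathcal K$. Note that $\mathcal A^h=\{g\cap h:g\in\mathcal B\}$, and that $X=b\cap h$ belongs to it. We claim that

$$\sum_{e\in\mathcal B\setminus b}z_{be}(\mathcal A)\le z_b(\mathcal B)+z_X(\mathcal A^h). \tag{5}$$

A region of $\mathcal A$ with walls $b,e\in\mathcal B$ lies in a region $r$ of $\mathcal B$ that also has these walls. Its signs on $\mathcal K$ are determined by the side of $X$, within $b$, on which a witness for $b$ lies. Hence each pair $(r,e)$ arises at most twice. If it arises twice, the two regions lie on opposite sides of $h$.

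In that case, the segment joining their witnesses for $e$ crosses $h$ at a point of $e$ that is strictly on $r$'s side of every member of $\mathcal B\setminus e$. So $e\cap h$ is a wall of the region $r\cap h$ of $\mathcal A^h$, and $e$ is the only member of $\mathcal B$ with this trace. The same argument applied to $b$ shows that $X$ is another wall of $r\cap h$. The pair $(r\cap h,e\cap h)$ determines $(r,e)$, which proves (5).

We have $\mathcal B^b=\mathcal A^b\setminus\{X\}$ and $(\mathcal A^h)^X=\mathcal A^X$. By (1), induction and the monotonicity of $\gamma$, the right side of (5) is at most

$$\gamma(\rho)(R_b-R_X)+\gamma(\rho-1)R_X=\gamma(\rho)R_b-8(\rho-2)R_X .$$

Sum over the $m=|\mathcal A^b|\ge3$ choices of $X$. Each $e\ne b$ is omitted from the left side of (5) exactly once. Lemma 1 gives $\sum_XR_X=F(\mathcal A^b)\ge(\rho-1)R_b/2$. Therefore

$$(m-1)z_b\le m\gamma(\rho)R_b-4(\rho-1)(\rho-2)R_b=(m-1)\gamma(\rho)R_b .\qquad∎$$

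## Appendix D. Pairs of Walls: Proofs of Lemma 3 and Proposition 4

### D.1 Proof of Lemma 3

**The bound on $Z_\Lambda$.** Fix distinct $e,f\in\Lambda$. A region of $\mathcal A$ with these walls lies in a region $r$ of $\mathcal A\setminus h$ that also has them. A given $r$ arises twice only if $h$ splits it and both parts have both walls.

In that case, join the witnesses for $e$ in the two parts. The segment crosses $h$ at a point of $e\cap h$ that is strictly on $r$'s side of all remaining hyperplanes. So $e\cap h$ is simple and is a wall of $r\cap h$. The same holds for $f$. Thus $(r\cap h,e\cap h,f\cap h)$ is counted by $Z''$, and it determines $(r,e,f)$. Hence $Z_\Lambda\le Z'+Z''$.

**The bound on $G_\Lambda$.** Equations (1) and (3) give $R'+R''=R$ and $F'+F''=F_\Lambda$. Inequality (2) gives $W'+W''\le W-E_h$. It remains to show

$$Y'+Y''\le Y_\Lambda+2E_h. \tag{6}$$

Consider a pair $(e,f)$ counted by $Y'$. Either $e\cap f$ is already simple in $\mathcal A$, or it lies in exactly $e$, $f$ and $h$. An axis of the second kind contributes at most $2R_{e\cap f}$, so these axes contribute at most $2E_h$ in total. A pair of the first kind contributes $R((\mathcal A\setminus h)^{e\cap f})$.

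A pair counted by $Y''$ has the form $(e\cap h,f\cap h)$ for a unique pair $e,f\in\Lambda$, and it contributes $R_{e\cap f\cap h}$. Any $g\ne h$ containing $e\cap f\cap h$ has trace $e\cap h$ or $f\cap h$, because $e\cap f\cap h$ is simple in $\mathcal A^h$. These two traces are simple in $\mathcal A$, so $g\in\{e,f\}$. Since $e\cap f\cap h$ has codimension three, it follows that $e\cap f$ is simple in $\mathcal A$ and that $h$ is solitary on it.

By (3), each pair with $e\cap f$ simple in $\mathcal A$ therefore contributes at most $R_{e\cap f}$ to $Y'+Y''$. This proves (6). ∎

### D.2 Proof of Proposition 4

We prove $Z_\Lambda\le1600G_\Lambda$ by induction on $n=|\mathcal A|$. The empty arrangement has $Z=0$ and $G=50$.

**Case 1: $\Lambda\ne\mathcal A$.** Choose an unmarked $h$. Lemma 3 and induction give

$$Z_\Lambda\le Z'+Z''\le1600(G'+G'')\le1600\,G_\Lambda .$$

**Case 2: $\Lambda=\mathcal A$ and $\rho\ge50$.** Apply Case 1 to each marking $\mathcal A\setminus h$ and sum over $h$. A pair stays marked $n-2$ times, and a single hyperplane stays marked $n-1$ times. Hence

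$$\begin{aligned}(n-2)Z&\le1600\big[(n-2)Y+2nW-8(n-1)F+50nR\big]\\&=1600\big[(n-2)G+4W-8F+100R\big].\end{aligned}$$

Lemma 1 gives $W\le F$ and $F\ge25R$, so $4W-8F+100R\le0$. Since $n\ge\rho>2$, the claim follows.

**Case 3: $\Lambda=\mathcal A$ and $\rho<50$.** Counting each axis once for each hyperplane containing it gives

$$\sum_{e\in\mathcal A}F(\mathcal A^e)=Y+\sum_{X\text{ multiple}}m_XR_X. \tag{7}$$

By Lemma 1 applied to each $\mathcal A^e$, the left side is at least $(\rho-1)F/2$. Since $m\le3(m-2)$ for $m\ge3$, the last sum is at most $3D\le3W$. Thus $Y\ge(\rho-1)F/2-3W$. Substituting this and $W=\rho R-F$ into $G$ yields

$$G-\frac{\rho F}{8}\ge\frac38(\rho-20)F+(50-\rho)R .$$

For $20\le\rho<50$, the right side is nonnegative. For $\rho<20$, the bound $F\le\rho R$ shows that it is at least $(3\rho^2-68\rho+400)R/8$. This is positive because $68^2<4\cdot3\cdot400$. So $G\ge\rho F/8\ge0$, and Proposition 2 gives

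$$Z=\sum_bz_b\le4\rho^2F\le32\rho\,G\le1600\,G .$$

This completes the induction.

**The mean square.** The squared numbers of walls of the regions sum to $Z+2F$. If $2\le\rho<50$, Proposition 2 and Lemma 1 give

$$Z+2F\le(4\rho^3+2\rho)R\le197\rho^2R\le1600(\rho-1)^2R .$$

If $\rho\ge50$, then (7) and Lemma 1 give $Y\le(\rho-1)F$. Together with $W\le F$ and $50R\le2F$, this gives $G\le(\rho-5)F$. Therefore

$$Z+2F\le1600(\rho-4)F\le1600\rho(\rho-4)R\le1600(\rho-1)^2R .\qquad∎$$

## Appendix E. Second Moment of the Teaching Complexity: Proof of Theorem 5

### E.1 Upper Bound

Form the central arrangement in $\mathbb R^{d+1}$ consisting of the hyperplanes $\eta_i\cdot z-b_iw=0$ and $w=0$. Its rank is $d'+1$. Its regions come in antipodal pairs, one pair for each region of $\mathcal H$. Every wall of a region of $\mathcal H$ gives a wall of both corresponding regions. Proposition 4 now yields $\mathbb E[M_n^2]\le1600d'^2$.

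We saw in §3 that $M_n\ge d'$. The rest of (a) follows from the Cauchy–Schwarz inequality, Markov's inequality applied to $M_n^2$, and $M_n\le n$.

### E.2 Lower Bound

We use the classical cyclic arrangement. For $z\in\mathbb R^d$, let

$$p_z(t)=t^{d'}+\sum_{j=1}^{d'}z_jt^{j-1},\qquad h_i=\{z:p_z(i)=0\}\quad(1\le i\le n).$$

Any $d'$ of the normals are independent, by the Vandermonde determinant. No $d'+1$ of the hyperplanes meet, because $p_z$ has at most $d'$ roots. So the arrangement is in $d'$-relaxed general position.

Encode $x\in\{\pm1\}^n$ by the set $S=\{i\le n:x_i\ne x_{i+1}\}$, where $x_{n+1}=+1$. This is a bijection onto the subsets of $\{1,\dots,n\}$. The vector $x$ belongs to a region exactly when $|S|\le d'$. Necessity follows by counting roots. For sufficiency, use the polynomial $t^{d'-|S|}\prod_{i\in S}(t-i-\frac12)$.

There are thus $\Phi_{d'}(n)$ regions. Reversing one sign increases $|S|$ by at most two, so at least $\Phi_{d'-2}(n)$ regions have $n$ walls. Finally, for $n\ge d'\ge2$,

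$$\Phi_{d'}(n)-\Phi_{d'-2}(n)=\binom{n+1}{d'}=\frac{n(n+1)}{d'(d'-1)}\binom{n-1}{d'-2}\le\frac{3n^2}{d'^2}\,\Phi_{d'-2}(n).$$

Hence $\Pr[M_n=n]\ge(1+3n^2/d'^2)^{-1}\ge d'^2/(4n^2)$. ∎

## Appendix F. Worst-case Targets: Proofs of Theorems 6 and 8

### F.1 Fourier Levels and VC Dimension

Write $f:\{\pm1\}^n\to\mathbb R$ as $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. The *levels* of $f$ are the sizes $|S|$ with $\hat f(S)\ne0$. The following fact underlies the linear-algebraic proofs of the Sauer–Shelah lemma (Frankl and Pach, 1983; Smolensky, 1997).

**Lemma 10.** *If $C$ has VC dimension at most $\rho$, every nonzero function supported on $C$ has a level at most $\rho$.*

*Proof.* If $|S|>\rho$, some pattern $s\in\{\pm1\}^S$ does not occur in $C$. Then $\prod_{i\in S}(1+s_ix_i)$ vanishes on $C$. This expresses $\chi_S$ on $C$ as a combination of characters of smaller degree. By induction, the characters of degree at most $\rho$ span all functions on $C$. A function supported on $C$ and orthogonal to all of them is therefore zero. ∎

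### F.2 Proof of Theorem 6

Put $K=I_k(C)$, so that $K=-K$. Call a function *admissible* if it is nonzero, is supported on $K$, and has all its levels of one parity and at least $\rho+1-2k$.

**Step 1: an admissible function has no level above $\rho$.** Let $(Tf)(x)$ be the sum of $f$ over the $n$ neighbors of $x$ in the cube. Then $T\chi_S=(n-2|S|)\chi_S$, and $T$ enlarges supports by Hamming distance at most one.

Let $f$ be admissible. Exactly $k$ integers in $[\rho+1-2k,\rho]$ have the parity of its levels. Call this set $J$, and put

$$g=\prod_{j\in J}\big(T-(n-2j)\big)f .$$

The function $g$ is supported within distance $k$ of $K$, and hence on $C$. The operator annihilates every level of $f$ up to $\rho$ and multiplies each higher level by a nonzero number. Lemma 10 gives $g=0$, so $f$ has no higher level.

**Step 2: there is no admissible function.** Suppose $f$ is admissible, with lowest level $\ell$ and highest level $u\le\rho$. The function $x_1\cdots x_nf$ has the same support, and its extreme levels are $n-u$ and $n-\ell$. It is also admissible, since $n-u\ge n-\rho\ge\rho+1-2k$.

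Replacing $f$ by this function if necessary, we may assume that $\ell+u\ge n$. The sum $\ell+u$ is even and $n\ge2(\rho-k)+1$, so

$$\ell+u\ge2(\rho-k)+2 .$$

Choose $U$ with $|U|=u$ and $\hat f(U)\ne0$. The hypotheses give $n\ge\rho+1$, so there is a set $S$ disjoint from $U$ with $|S|=\rho+1-u$. The function $\chi_Sf$ is supported on $K$. Its levels have one parity and are at least

$$\ell-|S|=\ell+u-\rho-1\ge\rho+1-2k .$$

So $\chi_Sf$ is admissible. Its coefficient at $S\cup U$ is $\hat f(U)\ne0$, and $|S\cup U|=\rho+1$. This contradicts Step 1.

**Step 3: counting dimensions.** The functions supported on $K$ with $f(-x)=(-1)^{\rho-1}f(x)$ form a space of dimension $|K|/2$. All their levels have the parity of $\rho-1$. By Step 2, such a function vanishes if its coefficients on the levels $\rho-1-2k,\ \rho-3-2k,\dots$ all vanish. Therefore

$$\frac{|K|}2\le\sum_{j\ge0}\binom n{\rho-1-2k-2j}=\Phi_{\rho-1-2k}(n-1),$$

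where the equality follows from Pascal's rule. ∎

### F.3 Proof of Theorem 8

Let $C$ be the set of sign vectors of the regions of $\mathcal H$. The regions with $n$ walls correspond to $K=I_1(C)$.

The strict sign vectors of linear forms spanning at most $\rho$ dimensions form a class of VC dimension at most $\rho$. Indeed, any $\rho+1$ of the forms satisfy a nontrivial linear relation, and the signs of its nonzero coefficients give a pattern that cannot occur. We apply this observation to two symmetric classes.

- Each member of $C\cup(-C)$ is a sign vector of the forms $\eta_i\cdot z-b_iw$. So this class has VC dimension at most $d'+1$.
- If $z$ realizes $x$ and $z'$ realizes $-x$, then $\operatorname{sgn}(\eta_i\cdot(z-z'))=x_i$ for all $i$. So $C\cap(-C)$ has VC dimension at most $d'$.

We have $K\cup(-K)\subseteq I_1(C\cup(-C))$ and $K\cap(-K)\subseteq I_1(C\cap(-C))$. Since $n\ge2d'+1$ and $d'\ge2$, Theorem 6 applies to both classes with $k=1$. It gives

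$$2|K|=|K\cup(-K)|+|K\cap(-K)|\le2\Phi_{d'-2}(n-1)+2\Phi_{d'-3}(n-1)=2\Phi_{d'-2}(n).$$

The arrangement of Appendix E.2 attains this bound. ∎
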